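\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{\normalsize\bfseries A SCHATTEN CLASS THRESHOLD FOR RECOVERING THE LONG--MEMORY OPERATOR OF DIAGONAL GAUSSIAN FUNCTIONAL FARIMA PROCESSES}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gaussian multifractionally integrated functional ARMA processes of orders at most $(p,q)$ are considered. They are diagonal in a known basis, and their uniformly causal ARMA part and innovation variances are unknown. Let $r=4\min\{p,q\}+2$. If two long--memory operators differ by an element of the Schatten class $\Sc_r$, no finite number of curves tells them apart without error. Otherwise, $3p+2q+2$ curves do. For affine parametric families, the minimax rate of estimation from $n$ Fourier coefficients of a fixed number $T\ge 3p+2q+2$ of curves is obtained. It is $n^{-1/r}$ for a common memory parameter. When $p,q\ge1$ and the autoregressive and moving average polynomials are uniformly coprime, $\Sc_r$ is replaced by the Hilbert--Schmidt class, and $3p+2q+2$ is the least number of curves for which this criterion holds.
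\end{abstract}

\section{Introduction}

Long range dependence (LRD) has been reported in curve data from finance and demography, and fractionally integrated functional ARMA processes provide a basic model for it \cite{LRS20}. When the memory parameter is constant, it can be estimated by the local Whittle method applied to the first principal score \cite{LRS21}. Models with an operator--valued memory parameter are constructed in \cite{DR}, where consistent prediction is also studied.

Ruiz--Medina \cite{RM} formulates LRD in the spectral domain, through a long--memory operator $\A_\theta$ that shares its spectral family with the short--memory part of the model. The main example there (Section 3.3) is a multifractionally integrated ARMA family that is diagonal in a fixed basis. Theorem 2 of \cite{RM} states the weak consistency of a minimum contrast estimator of $\theta$ for Gaussian data, as the number $T$ of curves tends to infinity. The contrast involves the short--memory symbol, and no rate or lower bound is given.

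This paper determines how far such a consistency statement can be improved in the diagonal ARMA family. Each curve has infinitely many coordinates, so $\theta$ may be determined exactly by finitely many curves. This phenomenon is familiar for stochastic partial differential equations \cite{HR}. For two given Gaussian laws, singularity is governed by a Hilbert--Schmidt condition \cite{Fe,Ka}, and one might expect the same condition here. However, every coordinate brings its own ARMA coefficients and variance, which are incidental parameters in the sense of \cite{NS}. We show that they change the exponent from $2$ to
$$r=4\min\{p,q\}+2 .$$

Our results concern Gaussian models with a known eigenbasis, known bounds $p,q$ on the orders, and a uniformly causal autoregressive part. Two long--memory operators whose difference lies in $\Sc_r$ cannot be distinguished without error from any finite sample (Theorem \ref{t1}). All other pairs can be distinguished from $3p+2q+2$ curves (Theorem \ref{t2}). For affine families, this gives a necessary and sufficient condition for exact recovery of $\theta$, and the minimax rate when only $n$ coordinates are recorded (Theorem \ref{t3}). The loss is caused by nearly cancelling autoregressive and moving average roots. If these are excluded and $p,q\ge1$, the Hilbert--Schmidt criterion holds precisely when $T\ge 3p+2q+2$ (Theorem \ref{t4}).

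In coordinates, the model is a short panel. Fractional panels with individual effects and common dynamics are studied in \cite{RV}, and panels with random ARMA$(1,1)$ coefficients in \cite{SLN}. We know of no earlier minimax result for a memory parameter with fixed $T$ and unit--specific ARMA dynamics. The exponent $r$ has the same form as the one found by Heinrich and Kahn \cite{HK} for overfitted finite mixtures. Here each coordinate is exactly Gaussian, and mixtures appear only as least favorable priors.

Several ideas are borrowed. Moment matching and moment determinants are standard tools for mixtures \cite{HK,Li,WY}. That heterogeneous short--memory series can imitate LRD goes back to Granger \cite{Gr}. Moment conditions free of incidental parameters, and their dual description through the range of a mixing operator, are the subject of \cite{Bo}. Our estimator combines pairwise statistics in the manner of \cite{BBS}.

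The paper is organized as follows. Section \ref{s2} introduces the model. Section \ref{s3} proves the lower bound, and Section \ref{s4} constructs a contrast that attains it. Estimation and two examples are treated in Section \ref{s5}, and uniformly coprime models in Section \ref{s6}. Section \ref{s7} contains final comments.

\section{Preliminaries}\label{s2}

Let $H$ be a real Hilbert space with a known orthonormal basis $\{\phi_l,\ l\ge1\}$. Fix integers $p,q\ge0$ and a nondegenerate compact interval $I\subset(0,1)$. Put
$$N=p+q,\qquad \kappa=\min\{p,q\},\qquad r=4\kappa+2,\qquad T_0=3p+2q+2 .$$
We write $\PP_j$ for the real polynomials of degree at most $j$, normed by their coefficients. Positive constants $c,C$ may change from line to line.

\medskip\noindent\textbf{Assumption I}. The long--memory operator is $\A=\sum_l\alpha_l\,\phi_l\otimes\phi_l$, with $\alpha_l\in I$. The process $\{X_t\}$ is the stationary solution of
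$$(1-B)^{\A/2}\Phi(B)X_t=\Psi(B)\eta_t ,$$
where $B$ is the backshift operator. The innovations $\eta_t$ are independent centered Gaussian elements with covariance $\sum_l\lambda_l\phi_l\otimes\phi_l$, where $\lambda_l>0$ and $\sum_l\lambda_l<\infty$.

\medskip\noindent\textbf{Assumption II}. $\Phi(z)\phi_l=\Phi_l(z)\phi_l$ and $\Psi(z)\phi_l=\Psi_l(z)\phi_l$, where $\Phi_l\in\PP_p$ and $\Psi_l\in\PP_q$ have constant term $1$ and no zeros in $|z|<1$. Moreover, $\inf_l\min_{|z|=1}|\Phi_l(z)|>0$.

\medskip
A \emph{model} is a process satisfying both assumptions. The sequences $\lambda_l,\Phi_l,\Psi_l$ are unknown. Two operators $\A,\A'$ are \emph{distinguishable from $T$ curves} if some Borel subset of $H^T$ contains $(X_1,\dots,X_T)$ with probability one in every model with operator $\A$, and with probability zero in every model with operator $\A'$. Note that $\A-\A'\in\Sc_r$ means $\sum_l|\alpha_l-\alpha_l'|^r<\infty$.

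\begin{remark}\rm
This is the family of \cite[Section 3.3]{RM}, with the usual ARMA conventions. In particular, the coefficients may have either sign, whereas \cite{RM} takes them positive. Our lower bounds use both signs. We also allow common roots, but Remark \ref{rem2} shows that this is immaterial.
\end{remark}

\subsection{Preliminaries on moments and mixtures}

Let $x=\sin^2(\omega/2)$, and let $d\nu=\pi^{-1}[x(1-x)]^{-1/2}dx$ be the law of $x$ when $\omega$ is uniform on $[-\pi,\pi]$. For $0<\rho\le1$, let $\G_\rho$ be the compact set of pairs $(P,Q)\in\PP_q\times\PP_p$ such that, on $[0,1]$,
$$P\ge0,\qquad \max P=1,\qquad \rho\le Q\le1 .$$
The vectors $Y_l=(\langle X_t,\phi_l\rangle)_{t=1}^T$ are independent. The spectral density of the $l$th coordinate is $f_l(x)/(2\pi)$, with
\begin{equation}\label{model}
f_l(x)=c_l\,x^{-\alpha_l/2}\frac{P_l(x)}{Q_l(x)},\qquad (P_l,Q_l)\in\G_\rho,\qquad \sum_lc_l<\infty ,
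\end{equation}
for some $\rho$ independent of $l$. Here $P_l$ and $Q_l$ are $|\Psi_l(e^{i\omega})|^2$ and $|\Phi_l(e^{i\omega})|^2$ divided by their maxima, which lie in $[1,4^N]$. Conversely, by the Fej\'er--Riesz theorem, every sequence \eqref{model} with $c_l>0$ comes from a model.

Since $\cos(k\omega)$ is a polynomial of degree $k$ in $x$, the covariance matrix of $Y_l$ is a linear function $\Gamma(m)$ of the moment vector $m=m(f_l)$, where
$$m(f)=\Big(\int x^kf\,d\nu\Big)_{k=0}^{T-1}.$$
Denote by $g_m$ the centered Gaussian density with covariance $\Gamma(m)$.

For $|\delta|<1$, put $e_\delta(x)=(x^\delta-1)/\delta$, with $e_0(x)=\log x$. We will use the fact that a nonzero continuous function on $(0,1)$ which is orthogonal to $\PP_j$, for a positive weight, has at least $j+1$ sign changes.

\begin{lemma}\label{l1}
Let $R,V\in\PP_N$ be not both zero, and let $V$ be divisible by $x^v$, where $0\le v\le N$. Then $R+Ve_\delta$ has at most $2N+1-v$ zeros in $(0,\infty)$.
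\end{lemma}

\begin{proof}
The case $V=0$ is clear. For $k\le N$, the derivative of order $N+1$ of $x^ke_\delta$ is
$$x^{k+\delta-N-1}\prod_{0\le j\le N,\ j\ne k}(k-j+\delta),$$
and the product is nonzero. If $V\neq0$, the same derivative of $R+Ve_\delta$ is therefore a power of $x$ times a nonzero element of $\PP_{N-v}$. Apply Rolle's theorem $N+1$ times.
\end{proof}

A \emph{prior for $\alpha$} is a probability law on the functions $f=c\,x^{-\alpha/2}P/Q$. Its \emph{mixture} is the average of the densities $g_{m(f)}$. We write
$$d_H^2(g,g')=\int(\sqrt g-\sqrt{g'})^2\le\int\frac{(g-g')^2}{g}.$$

\begin{lemma}\label{l2}
Suppose that, for every $l$, there are priors for $\alpha_l$ and $\alpha_l'$ whose mixtures satisfy $\sum_ld_H^2(\bar g_l,\bar g_l')<\infty$. Suppose that all these priors are carried by one set $\G_\rho$ and by factors $c$ in one compact subset of $(0,\infty)$. Then $\A$ and $\A'$ are not distinguishable from $T$ curves.
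\end{lemma}

\begin{proof}
Draw the $f_l$ independently from the priors, and multiply $f_l$ by $2^{-l}$. Each outcome is a model, and the rescaling does not affect $d_H$. The two averaged laws of $(Y_l)_{l\ge1}$ are product measures with positive marginal densities. By Kakutani's theorem \cite{Ka}, such products are equivalent when the squared Hellinger distances of their factors are summable. A distinguishing set would have measure one under the first law and zero under the second.
\end{proof}

\section{Lower bound for an arbitrary number of curves}\label{s3}

A nearly cancelling pair of roots perturbs the spectral density in a direction that can be chosen at random. The next result shows that each such pair hides two further orders of a change in the memory parameter.

\begin{theorem}\label{t1}
Let $T\ge1$. There is a constant $C=C(T,\kappa,I)$ such that any $\alpha,\alpha'\in I$ admit finitely supported priors, carried by $\G_{2^{-\kappa}}$ and by $c\in[1/2,3/2]$, whose mixtures satisfy
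\begin{equation}\label{hell}
d_H^2(\bar g,\bar g')\le C|\alpha-\alpha'|^{4\kappa+2}.
\end{equation}
Consequently, under \textbf{Assumptions I--II}, if $\A-\A'\in\Sc_r$, then $\A$ and $\A'$ are not distinguishable from any finite number of curves.
\end{theorem}

\begin{proof}
The last assertion follows from \eqref{hell} and Lemma \ref{l2}. Put $d=\alpha/2$ and $\delta=(\alpha'-\alpha)/2$. Since $d_H^2\le2$, it suffices to treat $0<|\delta|\le\delta_0$, for a small constant $\delta_0$. In the remaining cases take $P=Q=1$.

\emph{Step 1. A local family.} For $z\in\R^T$, put
$$f_{s,z}(x)=x^{-s}\Big(1+\sum_{b=1}^T\frac{z_b}{x+b}\Big),\qquad g(s,z)=g_{m(f_{s,z})}.$$
If $z$ has at most $\kappa$ nonzero entries and $\sum_b|z_b|\le1/2$, then $f_{s,z}$ has the form required in the statement, with $Q=\prod_{z_b\ne0}(x+b)/(1+b)$.

All $O(\cdot)$ terms below refer to the norm $\|\psi\|^2=\int\psi^2/g(d,0)$. On a neighborhood of $(d,0)$ of fixed radius, the covariance matrix lies between $1/2$ and $3/2$ times its value at $(d,0)$. Each partial derivative of $g(s,z)$ in $(s,z)$ is $g(s,z)$ times a polynomial in the observation, with bounded coefficients. Hence each such derivative is bounded in norm on this neighborhood, uniformly in $\alpha\in I$.

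We have $m(f_{s,z})=m^0(s)+M(s)z$, and the square matrix $M(s)$ is invertible. Indeed, write $\sum_bz_b/(x+b)=R(x)/\prod_b(x+b)$ with $R\in\PP_{T-1}$. If $M(s)z=0$, then $\int R^2x^{-s}\prod_b(x+b)^{-1}d\nu=0$, so $z=0$. The chain rule now gives
$$\partial_sg=\big[M^{-1}(\partial_sm^0+(\partial_sM)z)\big]\cdot\nabla_zg .$$
Iterating, for $j\ge1$,
\begin{equation}\label{chain}
\partial_s^jg=\sum_{1\le|\gamma|\le j}a_{j,\gamma}(s,z)\,\partial_z^\gamma g ,
\end{equation}
with bounded scalar coefficients $a_{j,\gamma}$.

\emph{Step 2. Finite differences.} Let $h=|\delta|/\tau$, where $\tau\in(0,1]$ will be fixed in Step 4. The constants are independent of $\tau$, provided that $h\le1$ is small enough for all points used to lie in the above neighborhood. With $\mathbf e_b$ the unit vectors of $\R^T$, let
$$F=\{nh\,\mathbf e_b:\ n\in\mathbb Z,\ |n|\le\kappa,\ 1\le b\le T\}.$$
Let $F_i$ be the set of sums of $i$ elements of $F$, with $F_0=\{0\}$. These sets increase with $i$. For small $h$, every $z\in F_\kappa$ satisfies the two conditions of Step 1.

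Choose numbers $w_n$, $|n|\le\kappa$, with $\sum_nw_nR(n)=R'(0)$ for all $R\in\PP_{2\kappa}$. In particular, $\sum_nw_n=0$. Put $D_b\psi(z)=\sum_nw_n\psi(z+nh\mathbf e_b)$. On polynomials in $z$ of degree at most $2\kappa$, the operator $D_b$ coincides with $h\partial_{z_b}$. By Taylor's formula,
$$h^{|\gamma|}\partial_z^\gamma g=D^\gamma g+O(h^{2\kappa+1}),\qquad |\gamma|\le\kappa .$$
Also, $|\delta|^jh^{-|\gamma|}\le\tau$ when $1\le|\gamma|\le j$. Thus, for $1\le j\le\kappa$, equation \eqref{chain} yields
\begin{equation}\label{fd}
\delta^j\partial_s^jg(s,z)=\sum_{u\in F_j}c_u\,g(s,z+u)+O(h^{2\kappa+1}),
\end{equation}
where the numbers $c_u$ depend on $j,s,z$ and satisfy $\sum_uc_u=0$ and $|c_u|\le C\tau$.

\emph{Step 3. Matching to order $2\kappa$.} Let
$$E_n(t)=\sum_{j=0}^n\frac{(2n-j)!\,n!}{(2n)!\,j!\,(n-j)!}\,t^j$$
be the numerator of the diagonal Pad\'e approximant of the exponential. It satisfies $E_n(0)=1$ and $E_n(t)-e^tE_n(-t)=O(t^{2n+1})$. Taylor expansion in $\delta$ gives
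\begin{equation}\label{pade}
E_n(\delta\partial_s)g(d,z)-E_n(-\delta\partial_s)g(d+\delta,z)=O(|\delta|^{2n+1}),
\end{equation}
and the same bound holds for each derivative in $z$.

Define $\Lambda\psi(z)=|F|^{-1}\sum_{u\in F}\psi(z+u)-\psi(z)$. Since $F$ is symmetric, $\Lambda^i\psi$ is bounded by $Ch^{2i}$ times the size of the derivatives of $\psi$ of order $2i$. Set
\begin{align*}
L&=\sum_{i=0}^\kappa\binom\kappa i\big[\Lambda^iE_{\kappa-i}(\delta\partial_s)g\big](d,0),\\
L'&=\sum_{i=0}^\kappa\binom\kappa i\big[\Lambda^iE_{\kappa-i}(-\delta\partial_s)g\big](d+\delta,0).
\end{align*}
By \eqref{pade},
\begin{equation}\label{LL}
\|L-L'\|\le C\sum_{i=0}^\kappa h^{2i}|\delta|^{2(\kappa-i)+1}\le Ch^{2\kappa+1}.
\end{equation}

\emph{Step 4. Positivity.} The constant terms of the polynomials $E_{\kappa-i}$ contribute to $L$ the sum
$$\big[(1+\Lambda)^\kappa g\big](d,0)=\sum_{z\in F_\kappa}\pi(z)\,g(d,z).$$
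Here $\pi$ is the law of a sum of $\kappa$ independent uniform elements of $F$. Hence $\pi(z)\ge(2\kappa T+1)^{-\kappa}$ for every $z\in F_\kappa$.

The rest of $L$ is a linear combination, with bounded coefficients, of terms $\delta^j\partial_s^jg(d,z)$ with $z\in F_i$ and $1\le j\le\kappa-i$. Since $F_i+F_j\subset F_\kappa$, equation \eqref{fd} gives
$$L=\bar g+O(h^{2\kappa+1}),\qquad \bar g=\sum_{z\in F_\kappa}\tilde\pi(z)\,g(d,z),$$
where $\sum_z\tilde\pi(z)=1$ and $|\tilde\pi(z)-\pi(z)|\le C\tau$. In the same way, $L'=\bar g'+O(h^{2\kappa+1})$, where $\bar g'$ is a combination of the densities $g(d+\delta,z)$ whose weights have the same two properties.

Fix $\tau$ so small that all weights are at least $\pi(z)/2$, and then fix $\delta_0$ so that $h$ is small. Now $\bar g$ and $\bar g'$ are mixtures of priors for $\alpha$ and $\alpha'$. Since $0\in F_\kappa$, we have $\bar g\ge c\,g(d,0)$. From \eqref{LL},
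$$d_H^2(\bar g,\bar g')\le C\|\bar g-\bar g'\|^2\le C|\delta|^{4\kappa+2}.\qedhere$$
\end{proof}

\begin{remark}\label{rem2}\rm
Each of the finitely many pairs $(P,Q)$ in these priors has $P>0$ on $[0,1]$. It can be moved arbitrarily little, within $\G_{2^{-\kappa-1}}$, to a coprime pair of exact degrees $(q,p)$. Hence the last assertion of Theorem \ref{t1} remains true when every coordinate is invertible, has exact orders, and has no common roots.
\end{remark}

\section{A contrast free of the short--memory parameters}\label{s4}

We first show that a homogeneous polynomial in the moments can be estimated without bias, up to a positive factor, and with a variance that does not depend on the spectral density.

\begin{lemma}\label{l3}
Let $k\ge1$. There is a linear map $G\mapsto S_G$, from the homogeneous polynomials of degree $k$ on $\R^T$ to Borel functions on $\R^T$, with the following property. If $Y$ has density $g_m$, with $m=m(f)$ for an integrable $f\ge0$ with $m_0>0$, then
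$$E\,S_G(Y)=\beta(m)\,G(m/m_0),\qquad \operatorname{Var}S_G(Y)\le C_G .$$
Here $(2T)^{-k}\le\beta(m)\le1$, and $C_G$ does not depend on $f$.
\end{lemma}

\begin{proof}
For $w\in(1,2)^T$, the polynomial $\sum_{j=0}^{T-1}w_jx^j$ is positive on $[0,1]$. By the Fej\'er--Riesz theorem it equals $|\sum_{t=1}^Tu_t(w)e^{it\omega}|^2$, with $u(w)\in\R^T$ continuous in $w$. Thus $u(w)\cdot Y$ is centered Gaussian with variance $w\cdot m$. It follows that $\log[(u(w)\cdot Y)^2]-\log(w\cdot m)$ has the law of $\log\chi_1^2$.

Fix a smooth probability density $\zeta$ with compact support in $(1,2)^T$, and define
$$S_G(y)=-\frac1{(k-1)!}\int\log\big[(u(w)\cdot y)^2\big]\,\big[G(\partial_w)\zeta\big](w)\,dw .$$
By Fubini's theorem, the logarithm is integrable over the support of $\zeta$ for almost every $y$. Put $S_G=0$ elsewhere. Minkowski's inequality gives the variance bound.

We have $\int G(\partial_w)\zeta=0$ and
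$$G(\partial_w)\log(w\cdot m)=(-1)^{k-1}(k-1)!\,G(m)\,(w\cdot m)^{-k}.$$
Integrating by parts, $E\,S_G(Y)=G(m)\int\zeta(w)(w\cdot m)^{-k}dw$. Finally, $m_0\le w\cdot m\le2Tm_0$.
\end{proof}

Let now $T\ge T_0$. For $0\le k\le3N+1$, put
$$\mu_k(a)=\prod_{i=0}^{k-1}(2i+1-a)\prod_{i=k}^{3N}(2i+2-a).$$
By the beta integral, $\mu_k(a)$ equals $\int x^{k-a/2}d\nu$ times a factor that does not depend on $k$ and is bounded above and below for $a\in I$. Let $\mathbf M(m,a)$ be the $(2N+2)\times(N+2)$ matrix with rows
$$\big(m_k,\dots,m_{k+p},\ -\mu_k(a),\dots,-\mu_{k+q}(a)\big),\qquad k=0,\dots,2N+1 .$$
The largest index of $m$ that appears is $2N+1+p=T_0-1$. Define
$$\Delta(m,a)=\det\big(\mathbf M(m,a)^{\top}\mathbf M(m,a)\big).$$
This is a polynomial in $(m,a)$, homogeneous of degree $2p+2$ in $m$.

\begin{lemma}\label{l4}
Let $m$ be the moment vector of $x^{-\alpha/2}P/Q$, with $\alpha\in I$ and $(P,Q)\in\G_\rho$. Then $\Delta(m,\alpha)=0$ and
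$$\Delta(m/m_0,a)\ge c\,|a-\alpha|^{2\kappa+2},\qquad a\in I,$$
where $c>0$ depends only on $p,q,I,\rho$.
\end{lemma}

\begin{proof}
Put $\delta=(a-\alpha)/2$. By compactness, $m_0$ is bounded above and below. Up to multiplication of its columns by factors bounded above and below, $\mathbf M(m/m_0,a)$ is therefore the matrix of the map $\mathcal L$ that sends $(\tilde Q,\tilde P)\in\PP_p\times\PP_q$ to the moments of orders $0,\dots,2N+1$ of
$$\tilde Q\,x^{-\alpha/2}\frac PQ-\tilde P\,x^{-a/2}=\frac{x^{-a/2}}Q\Big[(\tilde QP-\tilde PQ)+\delta\,\tilde QP\,e_\delta\Big].$$
If $a=\alpha$, then $\mathcal L(Q,P)=0$, which proves the first assertion.

By Lemma \ref{l1}, the map sending $(R,V)\in\PP_N^2$ to these $2N+2$ moments of $x^{-a/2}(R+Ve_\delta)/Q$ is injective. It depends continuously on $(a,\alpha,Q)$, which ranges over a compact set, so it is uniformly bounded below. Multiplication by $P$ and by $Q$ is also uniformly bounded below. Hence
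\begin{equation}\label{sv}
\|\mathcal L(\tilde Q,\tilde P)\|\ge c\big(\|\tilde QP-\tilde PQ\|+|\delta|\,\|\tilde Q\|\big).
\end{equation}
Since $\|\tilde P\|\le C(\|\tilde QP-\tilde PQ\|+\|\tilde Q\|)$, all $N+2$ singular values of $\mathcal L$ are at least $c|\delta|$.

Moreover, \eqref{sv} bounds $\mathcal L$ below by a constant on each of the subspaces $\{\tilde P=0\}$ and $\{\tilde Q=0\}$. By the min--max principle, $\max\{p,q\}+1$ singular values are at least $c$. There remain $\kappa+1$ others. The Gram determinant is the product of the squared singular values, and the bound follows.
\end{proof}

Our contrast is
$$U(y,a)=S_{\Delta(\cdot,a)}(y).$$
It is a polynomial in $a$, and its coefficients have bounded variance by Lemma \ref{l3}. It involves neither the ARMA parameters nor $\rho$. By Lemmas \ref{l3} and \ref{l4}, in every model \eqref{model} and for all $a\in I$,
\begin{equation}\label{con}
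\begin{aligned}
E\big[U(Y_l,a)-U(Y_l,\alpha_l)\big]&\ge c\,|a-\alpha_l|^{2\kappa+2},\\
\operatorname{Var}\big[U(Y_l,a)-U(Y_l,\alpha_l)\big]&\le C\,|a-\alpha_l|^2 .
\end{aligned}
\end{equation}

\begin{theorem}\label{t2}
Under \textbf{Assumptions I--II}, let $T\ge3p+2q+2$. Then $\A$ and $\A'$ are distinguishable from $T$ curves if and only if $\A-\A'\notin\Sc_{4\min\{p,q\}+2}$.
\end{theorem}

\begin{proof}
Necessity is Theorem \ref{t1}. Suppose that $v_n=\sum_{l\le n}|\alpha_l'-\alpha_l|^r\to\infty$. With the convention $0^0=1$, put
$$Z_n=\sum_{l\le n}(\alpha_l'-\alpha_l)^{2\kappa}\big[U(Y_l,\alpha_l')-U(Y_l,\alpha_l)\big].$$
In a model with operator $\A$, the summands are independent. By \eqref{con}, the $l$th one has mean at least $c(v_l-v_{l-1})$ and variance at most $C(v_l-v_{l-1})$. Since $\sum_{l:\,v_l>0}(v_l-v_{l-1})/v_l^2<\infty$, Kolmogorov's strong law gives $(Z_n-EZ_n)/v_n\to0$ a.s. Hence $Z_n\to+\infty$ a.s. By symmetry, $Z_n\to-\infty$ a.s. in every model with operator $\A'$.
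\end{proof}

\section{Semiparametric estimation from a fixed number of curves}\label{s5}

We now turn to parametric families of long--memory operators.

\medskip\noindent\textbf{Assumption III}. The set $\Theta\subset\R^J$ is compact, with nonempty interior. The eigenvalues of $\A_\theta$ are $\alpha_l(\theta)=a_l+b_l\cdot\theta\in I$, where $a_l\in\R$ and $b_l\in\R^J$ are known bounded sequences.

\medskip
Put
$$\|u\|_n=\Big(\sum_{l\le n}|b_l\cdot u|^r\Big)^{1/r},\qquad \sigma_n=\min_{|u|=1}\|u\|_n .$$
Thus $\|\theta-\theta'\|_n$ is the $\Sc_r$ norm of $\A_\theta-\A_{\theta'}$ on the first $n$ coordinates. Consider the antisymmetric statistic
$$Z_n(\theta,\theta')=\sum_{l\le n}\big(\alpha_l(\theta)-\alpha_l(\theta')\big)^{2\kappa}\big[U(Y_l,\alpha_l(\theta))-U(Y_l,\alpha_l(\theta'))\big],$$
and let $\widehat\theta_n$ be a Borel minimizer of $\theta\mapsto\max_{\theta'\in\Theta}Z_n(\theta,\theta')$ over $\Theta$.

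\begin{theorem}\label{t3}
Under \textbf{Assumptions I--III}, fix $T\ge3p+2q+2$ and $0<\rho\le2^{-\kappa}$. The suprema below run over $\theta\in\Theta$ and over the models \eqref{model} with operator $\A_\theta$ and this $\rho$. The constants do not depend on $n$.
\begin{itemize}
\item[(i)] $\sup E\|\widehat\theta_n-\theta\|_n^r\le C$.
\item[(ii)] With the infimum taken over all estimators based on $Y_1,\dots,Y_n$,
$$c\min\{1,\sigma_n^{-1}\}\le\inf_{\tilde\theta}\sup E|\tilde\theta-\theta|\le\sup E|\widehat\theta_n-\theta|\le C\min\{1,\sigma_n^{-1}\}.$$
\item[(iii)] There is a Borel function of $X_1,\dots,X_T$ that equals $\theta$ a.s. in every model if and only if $\A_\theta-\A_{\theta'}\notin\Sc_r$ for all $\theta\ne\theta'$. If this condition fails, there is no such function for any finite $T$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Let $\theta_0$ be the true value, and put $D(\theta)=\|\theta-\theta_0\|_n^{2\kappa+1}$. By \eqref{con}, $EZ_n(\theta,\theta_0)\ge cD(\theta)^2$. Since $U$ is a polynomial in $a$,
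$$Z_n(\theta,\theta_0)-EZ_n(\theta,\theta_0)=\sum_\gamma\theta^\gamma\sum_{l\le n}\big(b_l\cdot(\theta-\theta_0)\big)^{2\kappa+1}\xi_{l,\gamma}.$$
Here $\gamma$ runs over a fixed finite set of multi--indices. The variables $\xi_{l,\gamma}$ do not depend on $\theta$. They are centered, independent over $l$, and have bounded variances.

Take an Auerbach basis $u_1,\dots,u_{J'}$ of $\R^J$ modulo the null space of $\|\cdot\|_n$. Then $\|u_i\|_n=1$ and, modulo that space, $\theta-\theta_0=\sum_it_iu_i$ with $|t_i|\le\|\theta-\theta_0\|_n$. Expanding the power, the last display is bounded in absolute value by $D(\theta)W$, where
$$W=C\sum_\gamma\sum_{i_1,\dots,i_{2\kappa+1}}\Big|\sum_{l\le n}\xi_{l,\gamma}\prod_{j=1}^{2\kappa+1}b_l\cdot u_{i_j}\Big| .$$
H\"older's inequality gives $\sum_{l\le n}\prod_j(b_l\cdot u_{i_j})^2\le1$, so $EW^2\le C$.

Thus $Z_n(\theta,\theta_0)\ge cD(\theta)^2-WD(\theta)$ for all $\theta$. By antisymmetry and the definition of $\widehat\theta_n$,
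$$cD(\widehat\theta_n)^2-WD(\widehat\theta_n)\le Z_n(\widehat\theta_n,\theta_0)\le\max_{\theta'}Z_n(\theta_0,\theta')\le\frac{W^2}{4c}.$$
Hence $D(\widehat\theta_n)\le CW$, which proves (i).

(ii) The upper bound follows from (i), since $\sigma_n|u|\le\|u\|_n$ and $\Theta$ is bounded. For the lower bound, take an interior point $\theta_0$ and a unit vector $u$ with $\|u\|_n=\sigma_n$. Put $\theta_1=\theta_0+tu$, where $t=c_0\min\{1,\sigma_n^{-1}\}$. Use the priors of Theorem \ref{t1} independently in each coordinate, as in Lemma \ref{l2}. For small $c_0$, we have $\theta_1\in\Theta$, and the two averaged laws of $(Y_1,\dots,Y_n)$ satisfy $d_H^2\le Ct^r\sigma_n^r\le1/4$. Their total variation distance is then at most $1/2$. The two averaged risks of any estimator therefore sum to at least $t/2$.

(iii) If the condition fails, Theorem \ref{t1} applies. If it holds, then $\|u\|_n\uparrow\infty$ for every $u\neq0$, because $\Theta$ has an interior point. By compactness of the unit sphere, $\sigma_n\to\infty$. Choose $n_j$ with $\sigma_{n_j}\ge2^j$. By (ii), $\sum_jE|\widehat\theta_{n_j}-\theta|<\infty$ in every model. Hence $\lim_j\widehat\theta_{n_j}=\theta$ a.s., and this limit does not involve $\rho$.
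\end{proof}

\subsection{Example 1. A common memory parameter}

Let $\alpha_l(\theta)=\theta$. Then $\sigma_n=n^{1/r}$, and $\theta$ is recovered exactly from $3p+2q+2$ curves. Equivalently, consider a panel of $n$ independent Gaussian ARFIMA series of fixed length $T\ge3p+2q+2$, with unit--specific variances and ARMA parts in $\G_\rho$, where $\rho\le2^{-\kappa}$. The minimax rate for their common memory parameter is $n^{-1/(4\min\{p,q\}+2)}$. It is $n^{-1/2}$ for purely autoregressive or purely moving average dynamics, $n^{-1/6}$ for orders $(1,1)$, and $n^{-1/10}$ for orders $(2,2)$.

\subsection{Example 2. Multifractional order converging to a limit}

Let $\alpha_l(\theta)=a+\theta\,l^{-\gamma}$, with $\gamma>0$. Exact recovery from finitely many curves is possible if and only if $\gamma\le1/r$. The rate in Theorem \ref{t3}(ii) is $n^{\gamma-1/r}$ for $\gamma<1/r$, and $(\log n)^{-1/r}$ for $\gamma=1/r$. For orders $(1,1)$, seven curves suffice if $\gamma\le1/6$. No finite number suffices if $\gamma>1/6$, although the perturbation is not Hilbert--Schmidt for $\gamma\le1/2$.

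\section{The Hilbert--Schmidt criterion for uniformly coprime models}\label{s6}

In this section $p,q\ge1$. A model is \emph{uniformly coprime} if the resultants of $P_l$ and $Q_l$, formed with the formal degrees $q$ and $p$, are bounded away from zero. We show that the exponent returns to $2$ for these models, and that $T_0$ curves are needed for this. Two lemmas prepare the lower bound. Fix $d\in(0,1/2)$.

\begin{lemma}\label{l5}
There are monic polynomials $P,Q$ of degrees $q,p$, and $R\in\PP_N$, such that $PQ$ has $N$ distinct negative zeros and
\begin{equation}\label{deg}
\int x^k\,\frac{x^{-d}}{Q}\,\big(PQ\log x-R\big)\,d\nu=0,\qquad k=0,\dots,2N .
\end{equation}
\end{lemma}

\begin{proof}
For $\beta\in[0,1)^p$, put $Q_\beta=\prod_j(1-\beta_j+\beta_jx)$. Consider the pairs $(R,V)\in\PP_N^2$ for which $x^{-d}(V\log x-R)/Q_\beta$ is $\nu$--orthogonal to $\PP_{2N}$. These are $2N+1$ conditions on $2N+2$ unknowns. By Lemma \ref{l1}, one more moment condition would leave only the zero solution. So the solutions form a line, which depends continuously on $\beta$.

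For a nonzero solution, $V\log x-R$ has $2N+1$ distinct zeros $x_i\in(0,1)$, and $V\neq0$. We use the classical link between rational interpolation and orthogonality \cite{GL}. For $0\le j<N$, take the divided difference of $x^j(V\log x-R)$ at these zeros. It vanishes, and it annihilates $\PP_{2N-1}$. Inserting $\log x=\int_0^\infty[(1+t)^{-1}-(x+t)^{-1}]dt$, we obtain
$$\int_0^\infty\frac{t^j\,V(-t)}{\prod_i(t+x_i)}\,dt=0,\qquad 0\le j<N .$$
Hence $V$ has $N$ simple zeros $-t_i$, with $0<t_1<\dots<t_N$, and they are continuous in $\beta$.

For $\varepsilon\in(0,1)$, Brouwer's theorem gives $\beta\in[0,1-\varepsilon]^p$ such that
$$\beta_j=\min\{1-\varepsilon,\ (1+t_{q+j})^{-1}\},\qquad j=1,\dots,p .$$
If all $\beta_j<1-\varepsilon$, then $Q_\beta$ divides $V$, and \eqref{deg} follows after normalization.

Suppose that this fails along a sequence $\varepsilon\to0$. Normalize $(R,V)$ to have norm one, and pass to a subsequence along which $\beta$ converges and $(R,V)\to(R_0,V_0)$. For some $j\ge1$, exactly the coordinates $\beta_1,\dots,\beta_j$ tend to $1$. Then $t_{q+j}\to0$, so $x^{q+j}$ divides $V_0$. Apply the orthogonality to $x^k\prod_{i\le j}(1-\beta_i+\beta_ix)$, for $k\le2N-j$, and pass to the limit. It follows that $V_0\log x-R_0$ is orthogonal to $\PP_{2N-j}$ for a positive weight, so it has at least $2N+1-j$ zeros. Lemma \ref{l1} allows at most $2N+1-j-q$. This is a contradiction, since $q\ge1$.
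\end{proof}

\begin{lemma}\label{l6}
Let $K$ be a rational function, finite and positive on $[0,1]$. Then $y_K(b)=\int K(x)x^{-d}(x+b)^{-1}d\nu$ is not an algebraic function on any subinterval of $(0,\infty)$.
\end{lemma}

\begin{proof}
The difference $y_K(b)-K(-b)y_1(b)$ is rational in $b$, so we may take $K=1$. Integrating the derivative of $x^{1/2-d}(1-x)^{1/2}/(x+b)$ over $[0,1]$ shows that $y_1$ solves
$$b(1+b)y'+\big(d+\tfrac12+(d+1)b\big)y=d\int x^{-d}d\nu\ne0 .$$
If $y_1$ were algebraic, the average of its conjugates would be a rational solution. Such a solution has no pole outside $\{0,-1\}$. A pole of order $n$ at $0$ would require $n=d+1/2$, and one at $-1$ would require $n=1/2$. So the solution is a nonzero polynomial, of degree $n$ say. The left side then has degree $n+1$, which is impossible.
\end{proof}

\begin{theorem}\label{t4}
Let $p,q\ge1$. Restrict the definition of distinguishability to the uniformly coprime models satisfying \textbf{Assumptions I--II}.
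\begin{itemize}
\item[(i)] If $T\ge3p+2q+2$, then $\A$ and $\A'$ are distinguishable from $T$ curves if and only if $\A-\A'\notin\Sc_2$.
\item[(ii)] If $T\le3p+2q+1$ and $\A=\alpha\,\mathrm{Id}$, with $\alpha$ in the interior of $I$, there is an operator $\A'$ with $\A-\A'\notin\Sc_2$ that is not distinguishable from $\A$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) For necessity, use one fixed pair $(P,Q)$ with nonzero resultant in all coordinates. Then $d_H^2\le C|\alpha_l-\alpha_l'|^2$, as in Step 1 of Theorem \ref{t1}, and the proof of Lemma \ref{l2} applies.

For sufficiency, note that a nonzero resultant makes the kernel of $(\tilde Q,\tilde P)\mapsto\tilde QP-\tilde PQ$ equal to the line spanned by $(Q,P)$. By compactness and \eqref{sv}, $N+1$ singular values of $\mathcal L$ are at least $c$. So \eqref{con} holds with $\kappa$ replaced by $0$, and the proof of Theorem \ref{t2} applies.

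(ii) We may take $T=3p+2q+1$. Put $d=\alpha/2$.

\emph{Step 1. The prior.} For $\xi=(\lambda,a_1,\dots,a_q,b_1,\dots,b_p)$ with positive entries, let
$$f_{s,\xi}=\lambda x^{-s}\prod_i(x+a_i)\Big/\prod_j(x+b_j),$$
with moment vector $m(s,\xi)$ and Gaussian density $g_{s,\xi}$. Let $\xi^*$ correspond to $\lambda=1$ and to the pair $(P,Q)$ of Lemma \ref{l5}. Choose $0<c_1<c_2$ such that $\mathcal B=(1/2,2)\times(c_1,c_2)^N$ contains $\xi^*$.

Let $\mathcal N$ be the product of $[1/2,\bar\lambda]$ and a closed cube centered at the last $N$ entries of $\xi^*$. Take the cube so small that these $N$ entries stay positive and distinct. Take $\bar\lambda\ge2$ so large that $f_{d,\xi}\le f_{d,\xi'}$ whenever $\xi\in\mathcal B$, $\xi'\in\mathcal N$ and $\lambda'\ge\bar\lambda/2$. Let $\pi$ be the uniform law on $\mathcal N$.

Fix $\varepsilon\in(0,1/2)$. For bounded $k$ on $\mathcal N$, put
$$\mathsf Kk=\int g_{d,\xi}\,k(\xi)\,d\pi,\qquad \bar g=(1-\varepsilon)g_{d,\xi^*}+\varepsilon\,\mathsf K1,\qquad \dot g=\partial_sg_{s,\xi^*}\big|_{s=d}.$$
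Both $\dot g$ and $\mathsf Kk$ have finite norm $\|\psi\|^2=\int\psi^2/\bar g$.

\emph{Step 2. The function $\dot g$ lies in the closure of the range of $\mathsf K$.} Let $\varphi$ satisfy $\int\varphi^2\bar g<\infty$ and $\int\varphi\,\mathsf Kk=0$ for all bounded $k$. We must show that $\int\varphi\dot g=0$.

For $\pi$--almost every $\xi$, we have $\int\varphi g_{d,\xi}=0$ and $\int\varphi^2g_{d,\xi}<\infty$. Choose such a point $\xi'$ with $\lambda'\ge\bar\lambda/2$. By the Cauchy--Schwarz inequality, $G(m)=\int\varphi g_m$ is real analytic on the open set $\{m:0<\Gamma(m)<2\Gamma(m(d,\xi'))\}$, and it can be differentiated under the integral there. This set contains $m(d,\mathcal B)$. The analytic function $G(m(d,\xi))$ vanishes on a subset of $\mathcal B$ of positive measure, so it vanishes on $\mathcal B$. Define
$$A(x)=\sum_{i=0}^{T-1}\frac{\partial G}{\partial m_i}\big(m(d,\xi^*)\big)\,x^i .$$

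We claim that $Q$ divides $A$. Fix $j$, and let only $a=a_1$ and $b=b_j$ vary, the other entries being those of $\xi^*$. Then
$$f_{d,\xi}=K(x)x^{-d}\Big(1+\frac{a-b}{x+b}\Big),\qquad m(d,\xi)=m^1+(a-b)v(b),$$
where the positive rational function $K$ and the vector $m^1$ do not depend on $a,b$. Dividing $x^i$ by $x+b$ gives
$$v(b)=y_K(b)\,\mathbf p(b)+w(b),\qquad \mathbf p(b)=\big((-b)^i\big)_{i=0}^{T-1},$$
where $w$ is a vector of polynomials.

Let $G_n$ be the homogeneous Taylor polynomials of $G$ at $m^1$. Since $G(m^1+tv(b))=0$ for small $t$, we have $G_n(v(b))=0$ for all $n$ and all $b\in(c_1,c_2)$. By Lemma \ref{l6}, the polynomial $(b,y)\mapsto G_n(y\mathbf p(b)+w(b))$ is identically zero. Differentiating in $y$ gives $\nabla G_n(v(b))\cdot\mathbf p(b)=0$. Summing over $n$,
$$\nabla G\big(m^1+(a-b)v(b)\big)\cdot\mathbf p(b)=0$$
for $a$ near $b$, and hence for all $a\in(c_1,c_2)$ by analyticity. At $\xi^*$ this says that $A(-b_j^*)=0$. Thus $A=Q\tilde A$, with $\deg\tilde A\le T-1-p=2N$.

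Next, differentiate $G(m(d,\xi))=0$ in $\xi$ at $\xi^*$. The functions $1$, $(x+a_i^*)^{-1}$ and $(x+b_j^*)^{-1}$ span $\PP_N/(PQ)$. Hence $\int Ax^{-d}R\,Q^{-2}d\nu=0$ for every $R\in\PP_N$. Taking $R$ from Lemma \ref{l5},
$$\int\varphi\dot g=-\int A\,x^{-d}\frac PQ\log x\,d\nu=-\int\tilde A\,\frac{x^{-d}}Q\big(PQ\log x-R\big)d\nu=0 .$$

\emph{Step 3. Two close mixtures.} By Step 2, there is a bounded $k$ with $\|\dot g-\mathsf Kk\|\le\sqrt\varepsilon$. We may also require $\int k\,d\pi=0$, because $|\int k\,d\pi|=|\int(\mathsf Kk-\dot g)|\le\|\mathsf Kk-\dot g\|$ can be made arbitrarily small and then subtracted from $k$. For small $\delta>0$, the densities
$$\bar g_\delta=\bar g+\delta(1-\varepsilon)\mathsf Kk,\qquad \bar g'_\delta=(1-\varepsilon)g_{d+\delta,\xi^*}+\varepsilon\int g_{d+\delta,\xi}\,d\pi$$
are mixtures of priors for $\alpha$ and $\alpha+2\delta$ carried by $\mathcal N$, and $\bar g_\delta\ge\bar g/2$. Using the Cauchy--Schwarz inequality and $\bar g\ge\varepsilon\mathsf K1$,
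$$\Big\|\varepsilon\int(g_{d+\delta,\xi}-g_{d,\xi})d\pi\Big\|^2\le\varepsilon\iint\frac{(g_{d+\delta,\xi}-g_{d,\xi})^2}{g_{d,\xi}}\,dy\,d\pi\le C\varepsilon\delta^2,$$
with $C$ independent of $\varepsilon$. Also, $\|g_{d+\delta,\xi^*}-g_{d,\xi^*}-\delta\dot g\|=O(\delta^2)$. Therefore
$$\limsup_{\delta\downarrow0}\ \delta^{-2}d_H^2(\bar g_\delta,\bar g_\delta')\le C\varepsilon .$$

Since $\varepsilon$ is arbitrary, there are $\delta_j\downarrow0$, with $\alpha+2\delta_j\in I$, and priors carried by $\mathcal N$ for which $d_H^2\le2^{-j}\delta_j^2$. Let $\A'$ have the eigenvalue $\alpha+2\delta_j$ with multiplicity $\lceil\delta_j^{-2}\rceil$. Then $\A-\A'\notin\Sc_2$, while the squared Hellinger distances are summable. All models built from $\mathcal N$ are uniformly coprime, so the proof of Lemma \ref{l2} applies.
\end{proof}

\section{Final comments}\label{s7}

In the diagonal Gaussian ARMA family, the weak consistency stated in \cite{RM} can be strengthened to exact recovery from $3p+2q+2$ curves, without knowledge of the short--memory part. For affine families, this is possible precisely when the long--memory operators differ modulo $\Sc_{4\min\{p,q\}+2}$. Taking more curves does not change this class, nor the exponent of the rate in $n$.

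Exact recovery uses a known basis and infinitely many noiseless coordinates. Theorem \ref{t3}(ii) quantifies the cost of recording only $n$ of them. The constants depend on $T$, and the joint behavior of the risk in $n$ and $T$ is not studied here. The number $3p+2q+2$ is proved to be minimal only for the Hilbert--Schmidt criterion of Theorem \ref{t4}. We do not know whether it is minimal in Theorem \ref{t2}.

\end{document}
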